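# Sample-optimal learning of phase states requires growing coherence

Claude

*Autonomous unpublished manuscript*

**Abstract.** An $n$-qubit stabilizer state can be learnt from $\Theta(n)$ copies whether they are measured all together, in pairs, or one by one. We prove that phase states of higher degree behave differently. For each fixed degree $d\ge7$, an adaptive learner that measures $k=O(n^{1/3})$ copies at a time needs $\Omega(n^d/k^3)$ copies, even if it also carries a quantum memory of $c_dn/k$ qubits between measurements. A collective measurement needs only $\Theta(n^{d-1})$ copies, and can be implemented in polynomial time. For every fixed $k$ the sample complexity is therefore $\Theta(n^d)$: Bell sampling, its multi-copy generalisations and a linear-size memory save at most a constant factor. The proof reveals a few derivatives of the unknown polynomial. It then uses a matrix-valued Rényi potential to show that the learner never finds a highly informative measurement for the remainder.

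## I. Introduction

Measuring many copies of a quantum state together is expensive, so it is important to know when doing so saves samples. For stabilizer states the saving is a constant factor. Chang, Caro, Larocca and West [1] showed that the optimal number of copies is $n+O(1)$, using a measurement on all of them. Bell sampling needs $O(n)$ copies measured in pairs [2]. Adaptive single-copy measurements also need only $O(n)$ [3], although nonadaptive learners with limited memory pay more [4,5].

Ref. [1] works by reducing to quadratic phase states, the orbit of an abelian group of diagonal Cliffords. It asks whether measurements on a fixed number of copies can match its collective measurement, and suggests studying other groups. We take up these two questions together. Diagonal gates at higher levels of the Clifford hierarchy produce the *phase states*, or hypergraph states,

$$|\psi_f\rangle=2^{-n/2}\sum_{x\in\mathbb F_2^n}(-1)^{f(x)}|x\rangle,\qquad f\in\mathcal P_d(n),$$

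where $\mathcal P_d(n)$ is the space of polynomial functions of degree at most $d$ on $\mathbb F_2^n$. Throughout, $d$ is fixed.

Arunachalam, Bravyi, Dutt and Yoder [4] proved that learning these states takes $\Theta(n^{d-1})$ copies with collective measurements, and $\Theta(n^d)$ with nonadaptive single-copy measurements (Table I). Their lower bound does not cover learners that entangle several copies or store quantum information. At $d=2$, two-copy measurements already close the gap. We show that at higher degree no fixed number of copies closes any part of it.

| Result | Copies | Copies measured together | Time |
|---|---|---|---|
| Derivative sampling [4] | $O(n^d)$ | $1$ | polynomial |
| Pretty good measurement [4] | $O(n^{d-1})$ | all | exponential |
| Proposition 1 | $O(n^{d-1})$ | all | polynomial |
| Lower bound of [4] | $\Omega(n^d)$ | $1$, nonadaptively | any |
| Theorem 1 | $\Omega(n^d/k^3)$ | $k$, adaptively, with memory | any |

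*Table I. Bounds for learning a degree-$d$ phase state.*

We use the model familiar from shadow tomography [6]. A **$(k,M)$-learner** holds an $M$-qubit register. In each round it receives $k$ fresh copies and applies an arbitrary quantum instrument to the copies and the register. The instrument returns one of finitely many classical outcomes and a new $M$-qubit register, and it may depend on all earlier outcomes. Classical memory and computation are unrestricted. Our main result is the following.

**Theorem 1.** *For every $d\ge7$ there is $c_d>0$ with the following property. Let $1\le k\le c_dn^{1/3}$ and $M\le c_dn/k$, and let $f\in\mathcal P_d(n)$ be uniformly random. If a $(k,M)$-learner uses at most*

$$c_d\,n^d/k^3$$

*copies, then it outputs the description of a unit vector $u$ with $|\langle u|\psi_f\rangle|^2\ge2^{-c_dn}$ with probability at most $2^{-n}$. The same holds for every $d\ge4$ when $k\le2$ and $M=0$.*

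Combining this with the single-copy algorithm of [4] gives a tight bound.

**Corollary 1.** *Let $d\ge7$. For fixed $k$ and $M\le c_dn/k$, the sample complexity of $(k,M)$-learning is $\Theta(n^d)$. Any learner attaining the optimal $O(n^{d-1})$ has $k=\Omega(n^{1/3})$ or $kM=\Omega(n)$.*

The proof borrows three ideas. We reveal overly well-known parts of the input, as in density-restoring arguments [7]. We discard atypical histories, as in Raz's time–space lower bounds [8]. We also use the collision estimate from quantum privacy amplification [9]. The substantial results used without proof are a bias estimate for random multilinear forms [10] and data processing for the sandwiched Rényi divergence [11]. Both are stated where they are needed.

## II. Upper bound

The collective side of the separation can be made efficient by an elementary argument. This was asked for in [4].

**Proposition 1.** *A polynomial-time algorithm learns $|\psi_f\rangle$ with failure probability at most $\delta$ from $O(n^{d-1}+\log(1/\delta))$ copies.*

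*Proof.* Write $\partial_wf(x)=f(x+w)+f(x)$. A Hadamard gate on qubit $j$ turns $|\psi_f\rangle$ into a uniform superposition, with signs, of the states $|x'\rangle|\partial_{e_j}f(x')\rangle$. Apply it to each of $T$ copies, and reversibly solve the resulting linear system for $\partial_{e_j}f$. Measure only the solution, or a flag if there is no unique solution. Then uncompute and undo the Hadamards.

A nonzero polynomial of degree at most $d-1$ is nonzero on at least a $2^{1-d}$ fraction of inputs. On the original state, this projective measurement therefore fails with probability at most $\epsilon=2^{n^{d-1}}(1-2^{1-d})^T$.

Perform it for $j=1,\dots,n$ on the same copies. The product of the $n$ success projectors moves the original state by at most $n\sqrt\epsilon$. The $n$ derivatives determine $f$ up to a constant. ∎

## III. Lower bound

### A. Overview

We will show that each copy reveals only $O(1)$ bits about the unresolved part of $f$. The difficulty is that a little knowledge can greatly improve later measurements. A learner who knows the second derivatives of $f$ along an $i$-dimensional subspace can extract $i$ bits per copy. We must exclude such knowledge for all multi-copy measurements at once.

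Logarithms are to base two, and constants depend only on $d$. We may assume that $n$ is large and that the learner is deterministic. We may also assume that the register starts in a pure state and that each outcome has a single Kraus operator. Let $t\ge2$ be the number of rounds, $\tau_j$ the transcript after round $j$, and $N=2^M$. The four lemmas below are proved in the appendices.

The first fixes a constant $c$. In it, $\|\cdot\|_{U^e}$ is the Gowers norm, which increases with $e$ and dominates the absolute value of the mean.

**Lemma 1.** *There is $0<c<1$ such that the following holds for $e\in\{d-1,d\}$ and $n/2\le m\le n$. Let $\mathcal T\subseteq\mathcal P_e(m)$ index unit vectors satisfying*

$$|\langle\xi_Q|\xi_{Q'}\rangle|\le\|(-1)^{Q+Q'}\|_{U^e}.$$

*If some $u$ with $\|u\|\le1$ has $|\langle u|\xi_Q\rangle|\ge2^{-cn}$ for all $Q\in\mathcal T$, then $\mathcal T$ has density at most $2^{-cn^e}$.*

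Set

$$\theta=cn^{d-1}/12,\qquad s=\lfloor\gamma n/k^3\rfloor,\qquad \eta=2^{-cn/(200k)}.$$

Here $\gamma\le c^2/3200$ is a small constant, and $c_d$ is chosen after $\gamma$. In particular $s\ge1$.

#### 1. Revealing derivatives

Let $W$ be a subspace of $V=\mathbb F_2^n$. Write $f_W=(\partial_wf)_{w\in W}$ and

$$\ell_j(W)=\log\Pr(\tau_j\mid f_W),\qquad I_j(W)=\ell_j(V)-\ell_j(W).$$

Thus $2^{I_j(W)}$ is the posterior density of the true $f$, relative to the uniform distribution conditioned on $f_W$.

Suppose $\dim W\le s$, and put $m=n-\dim W\ge0.9n$ and $D=2^m$. Given $f_W$, we can write $f(x)=f^0(x)+g(x+W)$, where $f^0$ is fixed and $g\in\mathcal P_d(m)$ is uniform. Then $|\psi_f\rangle$ is the image of $|\psi_g\rangle$ under a fixed isometry. After absorbing this isometry into the instruments, we have a $(k,M)$-learner for $g$.

Call $W$ **tame at time $j$** if

$$I_j(W)\le2s\theta\qquad\text{and}\qquad \ell_j(W+\langle w\rangle)-\ell_j(W)\le2\theta\quad\text{for all }w.$$

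#### 2. Spread weights see random signs

Let $\sigma_h$ be the average of $|\psi_g\rangle\langle\psi_g|^{\otimes h}$ over *all* Boolean functions $g$ on $\mathbb F_2^m$. Call a weight $\nu\ge0$ on $\mathcal P_d(m)$ **spread** if

$$\nu\le2^{4s\theta}\qquad\text{and}\qquad\mathbb E_g[\nu\mid\partial_wg]\le2^{4\theta}\quad\text{for all }w\ne0.$$

Here and below, $\mathbb E_g$ is the uniform average over $\mathcal P_d(m)$.

**Lemma 2.** *If $\nu$ is spread and $H$ is any operator with $\|H\|\le1$, then*

$$\mathbb E_g\Big[\nu(g)\,\mathbf 1\big\{\big|\operatorname{tr}H\big(|\psi_g\rangle\langle\psi_g|^{\otimes k}-\sigma_k\big)\big|>\eta\big\}\Big]\le2^{-\theta}.$$

#### 3. Informative measurements have polynomial witnesses

Consider a POVM on $h$ copies. Let $q(y)$ be its outcome distribution on $\sigma_h$, and let $q(y)r(g,y)$ be its outcome distribution on $|\psi_g\rangle^{\otimes h}$. Call $g$ **typical** for the POVM if, for every $x\ge1$,

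$$\sum_{y:\,r>x}q\,r\,(r/x)^{1/(2h)}\le C_0^h/x+D^{-1/4}.\tag{1}$$

Here $C_0$ is a sufficiently large absolute constant. For typical $g$, the outcome carries only $O(h)$ bits.

**Lemma 3.** *Let $d\ge7$ and $h\le10^{-4}n$, or let $d\ge4$ and $h\le2$. For any POVM we have $r\le D^h$, and the atypical $g$ are covered by $8h$ sets of the form $\{|F|\ge1\}$. Each $F$ is a real polynomial of degree at most $\Delta$ in the signs $(-1)^{g(x)}$, and*

$$\mathbb E_gF^2\le2^{-\Delta n/10}.$$

*The $8h$ numbers $\Delta$ lie in $[10^{-5}n,\,hn]$ and do not depend on the POVM.*

#### 4. The learner cannot find a witness

From now on, $h$ is the multiple of $k$ with $M<h\le M+k$. An *epoch* consists of $h/k$ consecutive rounds, padded with trivial rounds at the end if necessary. In both cases of Theorem 1 we have $hn^2=o(\theta)$.

A round or an epoch induces a POVM on its copies: start the register in the maximally mixed state and discard it afterwards. The actual probability of an outcome is at most $N$ times its probability under this POVM.

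**Lemma 4.** *There is $c_1>0$, independent of $\gamma$, with the following property. Fix $W$ with $\dim W\le s$. Except with probability $2^{-c_1n^2/k}$, the following holds for every $j$: if $W$ is tame at all times up to $j$, then $g$ is typical for both the next round and the next epoch.*

### B. Information accounting

We now prove Theorem 1. There are at most $2^{ns}$ subspaces of dimension at most $s$. Taking $\gamma<c_1/2$, we may assume that the conclusion of Lemma 4 holds for all of them.

For any subspace $U$ and any conditional probability law $\mathsf R$, Markov's inequality gives

$$\mathsf R(\tau_j\mid f_U)\le2^{n^2}\Pr(\tau_j\mid f_U)\tag{2}$$

except with probability $2^{-n^2}$. We will use at most $2^{n^2/2}$ estimates with this failure probability, and we assume that they all hold.

**Information does not decrease much.** Let $i\le j$, and let $U$ be $V$ or $W+\langle w\rangle$. Apply (2) to the law that generates $\tau_i$ given $f_U$ and then continues given only $f_W$ and $\tau_i$. This gives

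$$\ell_i(U)-\ell_i(W)\le\ell_j(U)-\ell_j(W)+n^2.\tag{3}$$

In particular, $I_j(W)\ge-n^2$.

**Information grows slowly.** If $W$ is tame at all times before $j$, then for $i\le j$ we claim

$$I_j(W)-I_i(W)\le Ck(j-i)+Chn^2.\tag{4}$$

Divide the interval into epochs. The true conditional probability of an epoch's outcome is at most $Nqr$. By (2), the product of the factors $q$ is at most $2^{n^2}\Pr(\tau_j\mid\tau_i,f_W)$. Hence the left side of (4) is at most $n^2+\sum(M+\log r)$, summed over the epochs.

Put $x=NC_0^h$. While $g$ is typical, (1) bounds the conditional expectation of $(r/x)^{1/(2h)}$ by $3$. Markov's inequality for the product, stopped when typicality fails, gives

$$\sum\log r\le(\text{number of epochs})\,(\log x+2h\log3)+2hn^2$$

for the complete epochs, except with probability $2^{-n^2}$. A final incomplete epoch contributes at most $M+hn$. Since $M<h$, this proves (4).

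**Choosing the subspace.** Start with $W=0$. After each round $j$, and for as long as some $w$ satisfies $\ell_j(W+\langle w\rangle)-\ell_j(W)\ge\theta$, add that $w$ to $W$. This procedure belongs to the analysis, and the learner is told nothing. Each addition lowers $I_j(W)$ by at least $\theta$.

We show by induction that $\dim W<s$ and

$$I_j(W)\le Ckt+C(s+1)hn^2-\theta\dim W\le\theta\,(s/2-\dim W).\tag{5}$$

Whenever the additions stop, (3) and (5) make the current $W$ tame at every time so far. So (4) applies on each interval during which $W$ is constant. There are at most $s+1$ such intervals, which gives the first inequality. The second follows from $kt\le c_dn^d/k^3$ and $hn^2=o(\theta)$. Since $I_j(W)\ge-n^2$, the dimension never reaches $s$.

At the end, some $W$ of dimension less than $s$ therefore has $I_t(W)\le s\theta$.

Now fix $W$, $f_W$ and the transcript. By Lemma 1 with $\xi_g=\psi_g$, the output has overlap at least $2^{-cn}$ with at most a $2^{-cn^d}$ fraction of the candidates. Among these, the candidates with $I_t(W)\le s\theta$ have total posterior probability at most $2^{s\theta-cn^d}$. Summing over $W$ and adding the earlier exceptional probabilities gives $2^{-\Omega(n^2/k)}\le2^{-n}$. ∎

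## IV. Discussion

For stabilizer states, the collective measurement of [1] improves a constant. For phase states of degree at least seven, collective measurements improve the exponent, and no fixed amount of multi-copy coherence substitutes for them. The difference shows in the proof. A derivative of a quadratic polynomial contains about $n$ bits, no more than it takes to name its direction. At higher degree, the cost of choosing $W$ is negligible by comparison.

Several cases remain open here. We do not expect the factor $k^3$ to be tight, and it is natural to conjecture that sample-optimal learning needs $k=\Omega(n^{d-1})$. Our memory bound stops short of one full copy. The argument does not cover $d=3$, and for $4\le d\le6$ it covers only $k\le2$ without memory. It also does not decide whether a fixed $k$ attains the leading coefficient one for stabilizer states.

## Appendix A: Proof of Lemma 2

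Write $\Psi=\psi_g^{\otimes k}$ and $\epsilon=c/(10k)$. Partition the $m$ coordinates into blocks $B_1,\dots,B_J$ of sizes between $\epsilon n/2$ and $\epsilon n$. Then $J\le2/\epsilon$. We first remove most matrix entries of $H$, and then estimate those that remain.

**Removing entries.** For $i=2,\dots,J$ in turn, put $B=B_1\cup B_i$. For $\alpha\in(\mathbb F_2^B)^k$, let $\Psi_\alpha=\bigotimes_l\psi_{g(\alpha_l,\cdot)}$. Then

$$\langle\Psi|H|\Psi\rangle=2^{-k|B|}\sum_{\alpha,\beta}\langle\Psi_\beta|H_{\beta\alpha}|\Psi_\alpha\rangle,\qquad\|H_{\beta\alpha}\|\le1.$$

Call $(\alpha,\beta)$ *large* if its summand has modulus at least $2^{-cn}$. Start with $U_i=0$. While there is a large pair with $\operatorname{span}\alpha+U_i\ne\operatorname{span}\beta+U_i$, add its $2k$ entries to $U_i$. Declare failure if this happens $s$ times.

Otherwise, replace $H$ by its block-diagonal part with respect to the label $\operatorname{span}\alpha+U_i$. This does not increase the norm, and it changes the expectation by at most $2^{k|B|-cn}\le2^{-4cn/5}$.

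To bound the probability of failure, fix the earlier subspaces and a possible sequence of $s$ pairs. For each pair there is a linear form $\lambda$ that vanishes on the current $U_i$ and on one tuple, but not on all of the other tuple. Add $\lambda(x_B)Q(x_{B^c})$ to $g$, with $Q$ uniform of degree at most $d-1$.

This leaves the earlier summands in the sequence unchanged, and it changes only one vector in the current summand. The resulting vectors have inner products $(\mathbb E(-1)^{Q+Q'})^a$ for some $a\ge1$. By Lemma 1, the current pair is large with conditional probability at most $2^{-12\theta}$. The whole sequence is therefore large with probability at most $2^{-12s\theta}$.

**The remaining entries.** Suppose there is no failure, and let $H'$ be the final operator. Let $U$ be the span of the projections of all the $U_i$ onto individual blocks. Then $\dim U\le4kJs\le\epsilon n/4$.

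Call $X=(x_1,\dots,x_k)$ *generic* if its restrictions to $B_1$ are linearly independent modulo $U$. The nongeneric fraction is at most $2^{k+\dim U-|B_1|}\le2^{-\epsilon n/5}$. Restricting $H'$ to generic columns thus changes its expectation by at most $2^{-\epsilon n/10}$.

Suppose $X$ is generic and $H'_{YX}\ne0$. On each $B_1\cup B_i$ we have $Y\equiv XA_i$ modulo $U$, for some $k\times k$ matrix $A_i$. Restricting to $B_1$ shows that the $A_i$ coincide and are invertible. Hence

$$Y=XA+w$$

for a unique pair $A\in GL_k(\mathbb F_2)$ and $w\in U^k$. There are at most $2^{k^2+k\dim U}\le2^{cn/2}$ such pairs. Each contributes $\langle u|\xi_g\rangle$, where $\|u\|\le1$, the vector $u$ is determined by the $U_i$ and $(A,w)$, and

$$\xi_g(X)=D^{-k/2}(-1)^{\sum_lg(x_l)+\sum_lg(y_l)}.$$

There are three cases.

1. *$A$ is a permutation and $w=0$.* These entries of $H$ were never removed. On tuples of distinct points, $\sigma_k$ is $D^{-k}$ times the sum of the copy permutations. So these terms add up to $\operatorname{tr}H\sigma_k$, with error at most $2^{-\epsilon n/5}$.

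2. *$A$ is a permutation and some $w_l\ne0$.* The inner products factor over the copies, so $|\langle\xi_g|\xi_{g'}\rangle|\le|\mathbb E(-1)^{\partial_{w_l}(g+g')}|$. Among the $g$ contributing at least $2^{-cn}$, choose one for each value of $\partial_{w_l}g$ that occurs. This derivative is uniform in $\mathcal P_{d-1}(m-1)$. By Lemma 1, the values that occur have density at most $2^{-12\theta}$.

3. *$A$ is not a permutation.* Then some $x_l$ is, up to a constant, a sum of at least two entries of $Y$, including $y_a$ and $y_b$, say. Consider three shifts of $X$: one moves only $x_l$ among the $x$'s, one moves only $y_a$ among the $y$'s, and one moves only $y_b$ among the $y$'s. Each shift moves $x_l$, while each of the other $2k-1$ points is fixed by at least one of them. Three applications of Cauchy–Schwarz, as in the generalised von Neumann inequality [12], give $|\langle\xi_g|\xi_{g'}\rangle|\le\|(-1)^{g+g'}\|_{U^3}$. By Lemma 1, the $g$ contributing at least $2^{-cn}$ have density at most $2^{-cn^d}\le2^{-12s\theta}$.

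Outside the exceptional sets, the errors sum to less than $\eta$. There are at most $2^{n^2}$ exceptional sets, counting all sequences of pairs and all $(A,w)$. Their total $\nu$-weight is at most

$$2^{n^2}\big(2^{4s\theta-12s\theta}+2^{4\theta-12\theta}\big)\le2^{-\theta}.\qquad∎$$

## Appendix B: Proof of Lemma 3

For $S\subseteq\mathbb F_2^m$, put $\chi_S=\prod_{x\in S}(-1)^{g(x)}$. Let $\lambda_S$ be the probability that $S$ is the set of points with odd multiplicity in a uniformly random $h$-tuple. For orthonormal vectors $|S\rangle$ we have

$$|\psi_g\rangle^{\otimes h}=\sum_S\sqrt{\lambda_S}\,\chi_S|S\rangle,\qquad\sigma_h=\sum_S\lambda_S|S\rangle\langle S|.$$

Refine the POVM to rank one. Its likelihood ratios are then $|\sum_Sa_y(S)\chi_S|^2$, where the $a_y$ are unit vectors with $\sum_yq(y)a_ya_y^\dagger=\operatorname{diag}(\lambda)$. At most $D^h$ sets occur, so $r\le D^h$.

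Let $L_y$ be the part of this amplitude supported on affinely independent $h$-sets. The other sets have total $\lambda$-mass at most $2^h/D$. For the original POVM we obtain $r\le2r_1+2r_2$, where, by Jensen's inequality,

$$\mathbb E_qr_1^2\le\sum_yq(y)|L_y|^4,\qquad\mathbb E_qr_2\le2^h/D.$$

Outcomes with $r_2\ge r_1$ contribute at most $4\cdot2^hD^{-1/2}\le D^{-1/4}$ to (1). The other outcomes contribute at most $16\,\mathbb E_qr_1^2/x$.

It therefore suffices to bound $P=\sum_yq(y)L_y^4$ by $2^{O(h)}$, separately for the real and imaginary parts of $L_y$. From now on the $a_y$ are real, have norm at most one, are supported on affinely independent $h$-sets, and satisfy

$$\sum_yq(y)a_ya_y^{\mathsf T}\preceq(h!/D^h)\,\mathbb 1.\tag{6}$$

Expand $P=\sum_Sp_S\chi_S$ formally, using only that each sign squares to one. Let $P_j$ be the part with $|S|=j$.

### 1. The coefficients are small

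We claim that, for an absolute constant $C$,

$$\Big(\sum_{|S|=j}p_S^2\Big)^{1/2}\le C^h(h/D)^{j/8}.\tag{7}$$

Test against a unit vector $z$ indexed by $j$-sets. We must bound

$$\sum_yq(y)\sum_{S_1,\dots,S_4}a_y(S_1)\cdots a_y(S_4)\,z(S_1\triangle\cdots\triangle S_4).$$

Fix the sizes of the fifteen Venn regions of $S_1,\dots,S_4$, at a cost of $(h+1)^{15}$. Colour $\mathbb F_2^m$ at random with one colour for each region. A quadruple is correctly coloured with a probability that depends only on these sizes and is at least $15^{-4h}$. So it suffices to bound the sum in which each region ranges freely over subsets of the prescribed size in its own colour class.

Call a region *odd* if it belongs to an odd number of the $S_i$. Some set, say $S_1$, contains $e\ge j/4$ points of odd regions. Let $T_1$ be the region belonging only to $S_1$. Let $T_2$ be the union of its other odd regions and $T_0$ the union of its even regions. Let $T_3$ be the union of the odd regions outside $S_1$.

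The sum equals $\sum_yq(y)\langle u_y,u_y'\rangle$, where

$$u_y(T_0,T_2,T_3)=\sum_{T_1}a_y(T_0\cup T_1\cup T_2)\,z(T_1\cup T_2\cup T_3),$$

and $u_y'$ is the sum of $a_y(S_2)a_y(S_3)a_y(S_4)$ over the three remaining regions.

Each entry of $u_y'$ is the trace of a product of three matrices, so it is at most the product of their Frobenius norms. Summing squares gives $\|u_y'\|\le1$. By (6),

$$\sum_yq(y)\|u_y\|^2\le\frac{h!}{D^h}\binom D{h-e}\le(h/D)^e.$$

Cauchy–Schwarz now proves (7).

### 2. Points can be isolated

Every $S$ occurring in $P$ lies in a union of four affinely independent sets. We claim that for each $z\in S$, some polynomial of degree at most five equals $1$ at $z$ and $0$ on the rest of $S$.

Consider one of the four sets. If it contains $z$, or if $z$ is outside its affine hull, then one affine form equals $1$ at $z$ and vanishes on its other points. Otherwise $z$ is the sum of an odd number, at least three, of its points. After omitting any one of these summands, such a form again exists.

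At most three points are omitted in total, because one of the sets contains $z$. If there are three, choose the last so that their sum is not $z$. Then $z$ is outside their affine hull, and a fifth form vanishes on them. The product of the forms proves the claim.

### 3. High moments

For a uniformly random quadratic $Q$, real coefficients $a_x$ and an integer $b\ge1$,

$$\Big\|\sum_xa_x(-1)^{Q(x)}\Big\|_{2b}\le2^{b/2}\|a\|_2.\tag{8}$$

Indeed, a $2b$-tuple survives in the $2b$-th moment only if the rows of its $m\times2b$ matrix span a self-orthogonal code. That code lies in one of at most $2^{b^2}$ self-dual codes [13]. In a self-dual code, the complement of an information set is also an information set. By Cauchy–Schwarz, each code contributes at most $\|a\|_2^{2b}$.

Now let $j\ge1$. A random linear map $\pi:\mathbb F_2^m\to\mathbb F_2^{2j}$ is injective on $\operatorname{span}S$ with probability at least $1/2$. So $P_j$ is an average over $\pi$ of polynomials containing only such sets $S$, with coefficients at most doubled.

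For fixed $\pi$, group the sets by their image $\{\alpha_1,\dots,\alpha_j\}$. There are at most $2^{2j^2}$ groups. For each nonempty group, Step 2 provides polynomials $\mu_i$ of degree at most five with $\mu_i(\alpha_l)=\delta_{il}$. Since $d\ge7$, the distribution of $g$ is unchanged when we add $\sum_i\mu_i(\pi x)Q_i(x)$, with independent uniform quadratics $Q_i$.

The group is then multilinear in $j$ independent quadratic sign vectors. Apply (8) and Minkowski's inequality $j$ times, and then Cauchy–Schwarz over the groups. With $b=\lfloor10^{-4}n\rfloor$, equation (7) gives

$$\|P_j\|_{2b}\le2^{1+j^2+jb/2}\,C^h(h/D)^{j/8}\le C^h2^{-jn/20}.\tag{9}$$

Now suppose $h\le2$ and $d\ge4$. Quadratics isolate each of any seven points, because the dual of the second-order Reed–Muller code has minimum distance eight [13]. This handles $j\le7$. For $j=8$, treat one point by Cauchy–Schwarz at a cost of $\sqrt D$, and treat the other seven as before. The final bound in (9) still holds.

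Finally, $|P_0|\le C^h$ by (7). So an atypical $g$ has $|P_j|\ge C^h$ for some $1\le j\le4h$, for either the real or the imaginary part. Take $F=(P_j/C^h)^b$ and $\Delta=jb$. ∎

## Appendix C: Proof of Lemma 4

Fix $f_W$. Let $K_y$ be the Kraus operators of the current round, and put $\mathcal K_y(\rho)=K_y(\rho\otimes\sigma_k)K_y^\dagger$. Then $q(y)=\operatorname{tr}\mathcal K_y(\mathbb 1/N)$, and outcomes with $q(y)=0$ never occur. Let $\mu_\tau(g)$ be the unnormalised register vector after transcript $\tau$, so that $\|\mu_\tau(g)\|^2=\Pr(\tau\mid g)$.

Define reference states, starting from the initial register state, by

$$\omega_{\tau y}=(1-1/t)\,\mathcal K_y(\omega_\tau)+\frac{q(y)\operatorname{tr}\omega_\tau}{tN}\,\mathbb 1.$$

At each time, their traces form a probability distribution on transcripts.

Let $\mathcal A_i$ be the event that the following three conditions hold:

- $W$ is tame at time $i-1$;
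- $\Pr(\tau_{i-1}\mid f_W)\le2^\theta\operatorname{tr}\omega_{\tau_{i-1}}$;
- $g$ is typical for round $i$.

Write $r_i$ for the value of $r$ in round $i$, and set

$$B=tNC_0^k,\qquad\Lambda_j=\prod_{i\le j}\mathbf 1_{\mathcal A_i}\min(1,B/r_i).$$

The central estimate is that, under this weight, the transcript cannot select a polynomial that is unusually large at $g$. Let $p=20$ and $\Delta\le hn$. For any real polynomials $F_\tau$ of degree at most $\Delta$ in the signs, we will prove

$$\mathbb E\big[\Lambda_jF_{\tau_j}(g)^2\big]\le C\,2^{(n+1)\Delta/p}\Big(\sum_{\tau_j}\operatorname{tr}\omega_{\tau_j}\,\big(\mathbb E_gF_{\tau_j}^2\big)^{\frac p{p-1}}\Big)^{\frac{p-1}p}.\tag{10}$$

### 1. The potential

Let $v_g$ list the values at $g$ of the distinct characters $\chi_S$ of $\mathcal P_d(m)$ with $|S|\le\Delta$. There are $R\le2^{(n+1)\Delta}$ of them. Thus $\|v_g\|^2=R$ and $\mathbb E_gv_gv_g^{\mathsf T}=\mathbb 1$. Define

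$$G_\tau=\mathbb E_g\big[\Lambda_j\,\mu_\tau\mu_\tau^\dagger\otimes v_gv_g^{\mathsf T}\big],\qquad\Phi(G|\omega)=\operatorname{tr}\Big(\omega^{\frac{1-p}{2p}}G\,\omega^{\frac{1-p}{2p}}\Big)^p,$$

where $\omega$ acts on the register and inverses are taken on its support.

The functional $\Phi$ increases with $G$, decreases with $\omega$, and is jointly homogeneous of degree one. It does not increase when the same channel is applied to the register in both arguments [11]. We will show that

$$\sum_{\tau_j}\Phi(G_{\tau_j}|\omega_{\tau_j})\le CR.\tag{11}$$

Fix the transcript before a round $j$, and divide both matrices by $\operatorname{tr}\omega$. Insert $\mathbf 1_{\mathcal A_j}$ into $G$, which can only decrease $\Phi$. Tracing out the register now gives $\bar G=\mathbb E_g[\nu v_gv_g^{\mathsf T}]$, where

$$0\le\nu(g)\le\mathbf 1_{\mathcal A_j}\Pr(\tau\mid g)/\operatorname{tr}\omega_\tau.$$

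By the definition of $\mathcal A_j$, this weight is spread and is supported on typical $g$. Data processing gives $\operatorname{tr}\bar G^p\le\Phi(G|\omega)$.

### 2. Fresh copies can be replaced by $\sigma_k$

Let $\rho_g$ be the normalised register state, and set

$$\Theta_{gy}=\frac{K_y(\rho_g\otimes|\psi_g\rangle\langle\psi_g|^{\otimes k})K_y^\dagger}{q(y)},\qquad\Theta^0_{gy}=\frac{\mathcal K_y(\rho_g)}{q(y)}.$$

These positive matrices have traces at most $Nr(g,y)$ and $N$, respectively. For a real projector $\Pi$ independent of $y$, put

$$u_g=\Pi v_g,\qquad\Gamma=\mathbb E_g[\nu u_gu_g^{\mathsf T}],\qquad X_y=\mathbb E_g\big[\nu\,(\Theta_{gy}-\Theta^0_{gy})\otimes u_gu_g^{\mathsf T}\big].$$

We claim that

$$\mathbb E_{y\sim q}\|X_y\|_1\le\eta'(\operatorname{tr}\Gamma+1),\qquad\eta'=4N^2C_0^k\eta^{1/4}.\tag{12}$$

Let $Z_{gy}=\mathbf 1\{r\le\eta^{-1/2}\}\Theta_{gy}-\Theta^0_{gy}$, and let $X_y'$ be $X_y$ with $Z_{gy}$ in place of the difference. By (1),

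$$\mathbb E_q\big[r\,\mathbf 1\{r>\eta^{-1/2}\}\big]\le2C_0^k\eta^{1/2}.\tag{13}$$

Hence $\mathbb E_q\|X_y-X_y'\|_1\le2NC_0^k\eta^{1/2}\operatorname{tr}\Gamma$. Hölder's inequality gives $\|X'_y\|_1^2\le N\operatorname{tr}\Gamma\,\|\Gamma^{-1/4}X'_y\Gamma^{-1/4}\|_2^2$, and therefore

$$\mathbb E_q\|X_y'\|_1^2\le N\operatorname{tr}\Gamma\;\mathbb E_{g,g'}\big[\nu(g)\nu(g')\,\kappa(g,g')\,\langle u_g,\Gamma^{-1/2}u_{g'}\rangle^2\big],\tag{14}$$

where $\kappa(g,g')=\mathbb E_q\operatorname{tr}(Z_{gy}Z_{g'y})$.

Fix $g'$. The operator $\sum_yK_y^\dagger Z_{g'y}K_y$ has norm at most $N\eta^{-1/2}$. Apply Lemma 2 to each of its $N^2$ blocks in a basis of the register. Outside a set of $g$ with $\nu$-weight at most $N^22^{-\theta}$, we obtain

$$\mathbb E_q\operatorname{tr}\big[(\Theta_{gy}-\Theta^0_{gy})Z_{g'y}\big]\le N^2\eta^{1/2}.$$

This holds however $\rho_g$ depends on $g$. Since $Z_{g'y}\succeq-N\mathbb 1$, equation (13) then gives $\kappa\le3N^2C_0^k\eta^{1/2}$.

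With $\kappa$ omitted, the expectation on the right of (14) has a nonnegative integrand and equals $\operatorname{tr}\Gamma$. The pairs just considered thus contribute at most $3N^2C_0^k\eta^{1/2}\operatorname{tr}\Gamma$ to it.

For the exceptional pairs, use $\kappa\le4N^2/\eta$ and

$$\langle u_g,\Gamma^{-1/2}u_{g'}\rangle^2\le R\,\langle u_{g'},\Gamma^{-1}u_{g'}\rangle.$$

They contribute at most $4N^4R^22^{-\theta}/\eta\le\eta$, because $\log R=O(hn^2)=o(\theta)$. This proves (12).

### 3. One round of the potential

Let $G_y$ be the updated matrix, and let $G_y^0=(\mathcal K_y\otimes\mathrm{id})(G)$. Define

$$\Omega_y=\big(\omega_y/q(y)\big)^{\frac{1-p}{2p}},\qquad\widetilde G_y=\Omega_yG_y\Omega_y/q(y),$$

and define $\widetilde G^0_y$ in the same way. Then $\|\Omega_y\|^2\le tN$ and $\Phi(G_y|\omega_y)=q(y)\operatorname{tr}\widetilde G_y^p$. The truncation at $B$ gives

$$\widetilde G_y\preceq tN^2B\,(\mathbb 1\otimes\bar G).$$

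Put $T=(1+t)tN^2B$. For $a>0$, let $\Pi$ be the spectral projector of $\bar G$ onto $[a/T,\infty)$. By positivity,

$$\widetilde G_y\preceq(1+1/t)\,\Pi\widetilde G_y\Pi+(1+t)\,\Pi^\perp\widetilde G_y\Pi^\perp.$$

The second term is at most $a\Pi^\perp$. In the first term, dropping the latest truncation gives $\Pi\widetilde G_y\Pi\preceq\Pi\widetilde G_y^0\Pi+\Omega_yX_y\Omega_y$. The trace of the positive part is monotone and subadditive, so

$$\operatorname{tr}\Big(\frac{\widetilde G_y}{1+1/t}-a\Big)_+\le\operatorname{tr}(\widetilde G_y^0-a)_++tN\|X_y\|_1.$$

Average over $y$, apply (12), and integrate against $p(p-1)a^{p-2}\,da$. Note that $X_y=0$ when $a>T\|\bar G\|$. We obtain

$$(1+1/t)^{-p}\sum_y\Phi(G_y|\omega_y)\le\sum_y\Phi(G_y^0|\omega_y)+2p\,tN\eta'T^{p-1}(\operatorname{tr}\bar G^p+1).$$

By data processing, the first term on the right is at most $(1-1/t)^{1-p}\Phi(G|\omega)$. The coefficient in the second term is $2^{O(M+k+\log n)}\eta^{1/4}$, which is at most $1/t$ under the hypotheses of Theorem 1.

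Thus $\sum_\tau\big(\Phi(G_\tau|\omega_\tau)+\operatorname{tr}\omega_\tau\big)$ grows by a factor of at most $1+O(1/t)$ in each round. It starts at $R+1$, which proves (11).

Return now to the unnormalised matrices. The left side of (10) is at most $\sum_\tau\|\bar G_\tau\|\,\mathbb E_gF_\tau^2$. Data processing gives $\|\bar G_\tau\|^p\le(\operatorname{tr}\omega_\tau)^{p-1}\Phi(G_\tau|\omega_\tau)$. Hölder's inequality and (11) now give (10).

### 4. Removing the weight

For typical $g$, equation (1) bounds the true conditional expectation of $\max(1,r/B)^{1/(2k)}$ by $1+2/t$. Another application of Hölder's inequality gives, for any event $E$ determined by $g$ and $\tau_j$,

$$\Pr(\mathcal A_1\cap\dots\cap\mathcal A_j\cap E)\le e^2\,\big(\mathbb E[\Lambda_j\mathbf 1_E]\big)^{1/(2k+1)}.\tag{15}$$

Consider the first time $j$ at which $W$ has always been tame, but either $\Pr(\tau_j\mid f_W)>2^\theta\operatorname{tr}\omega_{\tau_j}$ or one of the two typicality conclusions fails. The events $\mathcal A_1,\dots,\mathcal A_j$ then hold.

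Transcripts of the first kind have total reference probability at most $2^{-\theta}$. Equation (10) with $\Delta=0$ bounds their weighted probability by $C2^{-19\theta/20}$.

In the second case, one of the $O(h)$ witnesses from Lemma 3 satisfies $|F|\ge1$. By (10), each witness has weighted probability at most

$$C\,2^{(n+1)\Delta/20-\Delta n/10}=2^{-\Omega(n^2)}.$$

Applying (15) and summing over $j$ gives a total probability of $2^{-\Omega(n^2/k)}$. ∎

## Appendix D: Proof of Lemma 1

Theorem 3.2 of [10] implies the following. For fixed $e$, a uniformly random $e$-linear form $T$ on $(\mathbb F_2^a)^e$ satisfies

$$\Pr\big[\mathbb E(-1)^T\ge2^{-a/2}\big]\le2^{-\Omega(a^e)}.$$

For $Q\in\mathcal P_e(m)$, the number $\|(-1)^Q\|_{U^e}^{2^e}$ is the bias of the multilinear form $\partial_{y_1}\cdots\partial_{y_e}Q$. Restricting one argument to a subspace cannot decrease this bias, because the bias is the probability that the form vanishes identically in that argument.

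Restrict the arguments to disjoint blocks of $\lfloor m/e\rfloor$ coordinates. For uniform $Q$, this gives a uniformly random $e$-linear form. Hence, for some $0<c'<1$,

$$\Pr_Q\big[\|(-1)^Q\|_{U^e}\ge2^{-c'n}\big]\le2^{-c'n^e}.$$

Now multiply each $\xi_Q$ by a phase so that its overlap with $u$ is positive, and average over $\mathcal T$. The average has norm at least $2^{-cn}$. Expanding its squared norm gives

$$2^{-2cn}\le2^{-c'n}+\frac{2^{-c'n^e}}{\text{density}(\mathcal T)}.$$

Taking $c=c'/3$ proves the lemma. ∎
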